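# Identification Versus Demodulation in Reduced-Dimension Multiuser Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—A reduced-dimension multiuser detector (RD-MUD) must identify the active users and demodulate their binary antipodal symbols. We ask how much harder the first task is than the second when the front-end is given and nothing is assumed about it. We show that a front-end that reliably identifies $K$ active users among $N$, with $\log N\le K\ll N$, can also demodulate about $K\log_2(N/K)$ randomly chosen users whose identities are known, at a signal-to-noise ratio (SNR) that is 6 dB lower. This holds for all correlating signals, signature waveforms and gains. When users are active independently with probability $p$, the two block error probabilities are within a factor that does not depend on $N$. In that model we also show that symbol errors are always dominated by identification errors, with the best possible ratio $p/(2-2p)$. Examples show that the load and the 6 dB are both sharp, that no converse holds, and that the logarithmic gain is false for on-off signaling.

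## I. Introduction

In multiuser detection [1], a receiver recovers the symbols of several users from a noisy superposition of their signature waveforms. The classical theory assumes that the receiver knows who is transmitting. In random access it does not, and it must also identify the active users. The RD-MUD of Xie, Eldar and Goldsmith [2], [3] performs both tasks with fewer correlators than users, by exploiting the fact that few users are active.

The probability-of-error in [2] has two terms: the active set is wrong, or it is right and a symbol is wrong. The first term is shown there to dominate for two particular detectors, under a condition on the coherence of the front-end. Coherence-based guarantees for asynchronous users appear in [4]. This leaves a question about the problem itself. *Is identification the harder stage for every front-end? If so, how many more users could the same front-end serve if their identities were announced?*

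Counting bits suggests an answer. A user that is active with probability $p$ and sends a random sign conveys
$$H(p)=h(p)+p$$
bits, where $h$ is the binary entropy function. An announced user conveys one bit. One may therefore hope to serve $NH(p)$ announced users. Activity entropy does appear as the cost of identification for random matrices [5], [6] and for optimized codebooks [7]. But those analyses concern particular ensembles. They say nothing about a given front-end, which may be highly coherent and far from capacity. Indeed, for the on-off signaling of [8] the hope is false: only $2pN$ announced users can be guaranteed (Section V-D).

We prove that for antipodal symbols the hope is correct for every front-end, up to $p^2$ in the load, and with 6 dB to spare. We also treat the model of [2], in which the number of active users is known. To our knowledge, no comparison of this kind has been given for arbitrary front-ends.

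The closest earlier ideas come from channel coding. An erasure channel is more capable, in the sense of [9], than a binary symmetric channel of equal capacity [10]. Hirche [11] extended this to Arimoto's Rényi entropy [12], and our Lemma 1 is a consequence of his result. Coordinate-by-coordinate comparisons of noise and erasures through norms are used, in the opposite direction, in [13]. For binary codes, block error probabilities have been transferred between channels under a minimum-distance condition [14, Cor. 78]. Our problem differs in three ways. Interference adds over the reals, so the channel seen by one user has no symmetry of its own. No distance condition is available. Finally, knowledge of the number of active users couples all users and must be removed.

Section II gives the model and Section III the detectors. Section IV states the performance comparisons, Section V shows that they are sharp, and Section VI concludes. The proofs are in the appendices.

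## II. System Model

There are $N$ users. Their signature waveforms have an invertible Gram matrix $\mathbf G$, and their known real gains form the diagonal matrix $\mathbf R$. User $n$ sends $b_n\in\{-1,0,1\}$, and $\mathcal I=\{n:b_n\ne0\}$ is the active set. A front-end with coefficient matrix $\mathbf A$ outputs $\mathbf{ARb}$ plus Gaussian noise of covariance $\sigma^2\mathbf A\mathbf G^{-1}\mathbf A^\top$ [2]. We count a complex correlator as two real ones and discard linearly dependent rows. Whitening then gives
$$\mathbf y=\boldsymbol\Phi\mathbf b+\sigma\mathbf z,\qquad \boldsymbol\Phi=(\mathbf A\mathbf G^{-1}\mathbf A^\top)^{-1/2}\mathbf A\mathbf R,\tag{1}$$
where $\mathbf z$ is standard Gaussian. We make no assumption on $\boldsymbol\Phi$. Its columns are denoted by $\boldsymbol\phi_n$, and the density of $\sigma\mathbf z$ by $\varphi$.

We operate the same front-end in three modes. In each, the active users send independent equiprobable signs.

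1. *Random access.* Users are active independently with probability $p\in(0,1/2]$. Let $P_{\rm id}(p,\sigma)$ be the smallest probability-of-error in detecting $\mathcal I$, and $P_e(p,\sigma)$ the smallest in detecting $\mathbf b$.
2. *Random access with known $K$.* The set $\mathcal I$ is uniform among the sets of size $K$. Let $P^K_{\rm id}(\sigma)$ be the smallest probability-of-error in detecting $\mathcal I$.
3. *Scheduled access.* Users are active independently with probability $q$, called the load, and the receiver is told $\mathcal I$. Let $P_{\rm sch}(q,\sigma)$ be the smallest probability that any symbol is detected incorrectly.

Entropies are in bits. For $\alpha>1$, the binary Rényi entropy is $h_\alpha(t)=\frac1{1-\alpha}\log_2(t^\alpha+(1-t)^\alpha)$.

## III. RD-MUD Detectors

### A. Two-stage detector

The first stage is any rule that outputs a set $\hat{\mathcal I}$. The second stage outputs a vector $\hat{\mathbf b}$ that minimizes $\|\mathbf y-\boldsymbol\Phi\mathbf b\|$ among the symbol vectors with support $\hat{\mathcal I}$. As in [2], the probability-of-error is
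$$P(\hat{\mathcal I}\ne\mathcal I)+P(\hat{\mathcal I}=\mathcal I,\ \hat{\mathbf b}\ne\mathbf b).\tag{2}$$
In scheduled access, the second stage with $\hat{\mathcal I}=\mathcal I$ is optimal.

### B. Demodulation by identification

Any first stage can also be used as a demodulator. Consider scheduled access with load $2p$ and noise level $2\sigma$. Draw random signs $s_n$ for $n\in\mathcal I$, and set $s_n=0$ elsewhere. Then
$$\tfrac12(\mathbf y-\boldsymbol\Phi\mathbf s)=\boldsymbol\Phi\,\tfrac12(\mathbf b-\mathbf s)+\sigma\mathbf z$$
is an instance of random access with activity $p$. Its active set consists of the scheduled users with $b_n=-s_n$, and so it determines $\mathbf b$. Hence
$$P_{\rm sch}(2p,2\sigma)\le P_{\rm id}(p,\sigma).\tag{3}$$
This is the analog of filling erasures with random bits. It accounts for the 6 dB, but it only doubles the number of users. Our main results raise the load from $2p$ to about $p\log_2(1/p)$.

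## IV. Performance of RD-MUD

We first show that the dominance of the first term in (2) requires no condition on the front-end.

**Theorem 1.** *In random access, for every $\boldsymbol\Phi$, every $\sigma>0$ and every first stage,*
$$P(\hat{\mathcal I}=\mathcal I,\ \hat{\mathbf b}\ne\mathbf b)\le\frac p{2(1-p)}\,P(\hat{\mathcal I}\ne\mathcal I).\tag{4}$$
*Consequently $P_e(p,\sigma)\le\frac{2-p}{2-2p}P_{\rm id}(p,\sigma)$.*

The proof is in Appendix A. It rests on the fact that the midpoint of two competing sign patterns has a different support and a larger prior.

Our main result compares random and scheduled access.

**Theorem 2.** *Let $\alpha>1$, and let $q\in[0,1]$ satisfy $q\le(2-p)\,h_\alpha\big(\frac p{2-p}\big)$. Then for every $\boldsymbol\Phi$ and every $\sigma>0$,*
$$1-P_{\rm sch}(q,2\sigma)\ \ge\ \big(1-P_e(p,\sigma)\big)^{\alpha/(\alpha-1)}.\tag{5}$$

The proof is in Appendix B. It converts the users from one mode to the other, one at a time, and shows that the expected $\ell_\alpha$ norm of the posterior never decreases.

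As $\alpha\to1$, the admissible load tends to $\bar q(p)=(2-p)\,h\big(\frac p{2-p}\big)$. Expanding the logarithms gives
$$H(p)-\bar q(p)=\frac1{\ln2}\sum_{k\ge2}\frac{1-2^{1-k}}{k(k-1)}\,p^k .$$
The coefficients are nonnegative and the right side equals one at $p=1$. Hence
$$H(p)-p^2\le\bar q(p)\le H(p).\tag{6}$$

**Corollary 1.** *Let $\eta\in(0,1)$, and let $q\in[0,1]$ satisfy $q\le(1-\eta)\bar q(p)$. Then for every $\boldsymbol\Phi$ and every $\sigma>0$,*
$$P_{\rm sch}(q,2\sigma)\le\frac{2-p}{2-2p}\Big(1+\frac{\ln(2/p)}{2\eta}\Big)P_{\rm id}(p,\sigma).\tag{7}$$

The factor in (7) does not depend on $N$, the number of correlators, the gains or the SNR. For instance, take $N=10^4$, $p=0.01$ and $\eta=0.1$. Any front-end that identifies the roughly 100 active users with error probability $10^{-4}$ can demodulate roughly 816 scheduled users, at 6 dB lower SNR, with block error probability below $3\times10^{-3}$. Also, $\bar q(1/4)>1$. A front-end that reliably identifies users at activity $1/4$ can therefore demodulate all $N$ users at once.

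Knowing $K$ can help identification, since the activity of a very weak user can be inferred by counting. The comparison survives at the cost of an additive term.

**Theorem 3.** *For every $\eta\in(0,1)$ there are constants $C,c>0$ with the following property. Let $\ln(N/K)\le K\le N/2$, $p=K/N$ and $q\le(1-\eta)h(p)$. Then for every $\boldsymbol\Phi$ and every $\sigma>0$,*
$$P_{\rm sch}(q,2\sigma)\le C\ln(1/p)\,\big(P^K_{\rm id}(\sigma)+p\big)^{c}.\tag{8}$$

The proof is in Appendix C. Its key step shows that if counting often resolved one ambiguity, then two such ambiguities would often occur together, and counting could not choose between them.

Suppose that $K/N\to0$ and $K\ge\ln(N/K)$, and that some detector achieves probability-of-error at most $N^{-a}$ for a fixed $a>0$. This is the form of the guarantees in [2]. Since $Nh(p)\ge K\log_2(N/K)$, Theorem 3 shows that the same front-end demodulates $(1-\eta)K\log_2(N/K)$ scheduled users on average, at 6 dB lower SNR, with vanishing block error probability.

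## V. Examples

All examples use orthogonal signatures, $\mathbf G=\mathbf I$.

### A. The load is sharp

Let $L=NH(p)$ with $p$ fixed and $H(p)<1$. For known $K$, let instead $L=Nh(K/N)$ with $K\to\infty$ and $K/N\to0$. In both cases $\log N=o(L)$. Fix a small $\delta>0$. With probability tending to one, $\mathbf b$ lies in a fixed set of at most $2^{(1+\delta)L}$ vectors.

Use one correlator, $\mathbf A=(1,\dots,1)$, and let $\sigma=1/N$, so that the output noise has variance $1/N$. Draw the gains independently and uniformly from $\{1,\dots,B\}$, where $B=\lceil2^{(1+2\delta)L}\rceil$. Two distinct symbol vectors have the same noiseless output with probability at most $1/B$. Rounding the output and searching the fixed set thus has average error probability at most $2^{-\delta L}+o(1)$. Fix gains that achieve this.

In scheduled access, the noiseless output takes at most $2NB+1$ values. The probability of success given $\mathcal I$ is therefore at most $(2NB+1)2^{-|\mathcal I|}$. For $q=(1+4\delta)L/N$, we get $P_{\rm sch}\to1$ at every noise level. So no load above $H(p)$ can be guaranteed in Corollary 1, and $h(p)$ is asymptotically optimal in Theorem 3.

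### B. The 6 dB is sharp

Take the matched-filter bank $\mathbf A=\mathbf R=\mathbf I$ with $1/\sigma=2\sqrt{2\ln N}$. Thresholding at $\pm1/2$ errs with probability at most $2NQ(\sqrt{2\ln N})\to0$, where $Q$ is the Gaussian tail function. At noise level $\lambda\sigma$ with fixed $\lambda>2$, each scheduled symbol is wrong independently with probability $N^{-4/\lambda^2+o(1)}$. Hence $P_{\rm sch}(q,\lambda\sigma)\to1$ whenever $q=N^{-o(1)}$.

### C. The error terms are needed

Take the matched-filter bank, give one user zero gain, and let $\sigma\to0$. Then $P_{\rm id}\to p$, $P^K_{\rm id}\to0$ and $P_{\rm sch}\to q/2$. Since $\bar q(p)\ge p\log_2(1/p)$, a factor of order $\log(1/p)$ is needed in (7). An additive term is needed in (8). If this user is alone and the first stage always declares it active, then (4) holds with equality.

### D. Antipodal symbols are needed

Suppose that active users in random access always send $+1$. Split the users into groups of size $d$ that occupy orthogonal subspaces. In each group, let the columns form a regular simplex, so that their only linear relation is that they sum to zero. Let $\sigma\to0$.

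In random access, a group can only confuse "all on" with "all off", and it errs with probability $p^d$. In scheduled access, it errs with probability $(q/2)^d$. If $q>2p$, choose $\rho\in(p,q/2)$ and take $\lceil\rho^{-d}\rceil$ groups. As $d\to\infty$, identification succeeds and demodulation fails.

### E. There is no converse

Use one correlator with gains $2^n$. All sign patterns on a known set have distinct outputs, so $P_{\rm sch}(q,2\sigma)\to0$ as $\sigma\to0$ for every $q$. However, $(b_n,b_{n+1})=(1,0)$ and $(-1,1)$ give the same output. Even if the contribution of each of $\lfloor N/2\rfloor$ disjoint pairs is revealed, each pair is misidentified independently with probability at least $p^2/4$. Thus $P_{\rm id}\to1$ whenever $Np^2\to\infty$.

## VI. Conclusions

We have shown that identification is the harder stage of RD-MUD for every front-end. The ability to identify antipodal users can be exchanged, bit for bit, for the ability to demodulate scheduled users, with a 6 dB margin. For fixed $p$, the largest load that can be guaranteed is determined up to the $p^2$ in (6), a gap that we have not closed. The exponent $c$ in Theorem 3 has not been optimized. Beyond load $2p$ our guarantees use maximum likelihood demodulation, and we make no claim about its complexity.

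## Appendix A: Proof of Theorem 1

Fix $\mathbf y$ and $\hat{\mathcal I}$, and let $\pi$ be the posterior of the symbol vector. Let $\mathbf b'\ne\hat{\mathbf b}$ have support $\hat{\mathcal I}$, and put $\mathbf m=(\hat{\mathbf b}+\mathbf b')/2$. Then $\mathbf m$ is a symbol vector whose support is a proper subset of $\hat{\mathcal I}$, and $\mathbf m$ determines $\mathbf b'$.

By convexity and the choice of $\hat{\mathbf b}$, we have $\|\mathbf y-\boldsymbol\Phi\mathbf m\|\le\|\mathbf y-\boldsymbol\Phi\mathbf b'\|$. Each entry that becomes zero multiplies the prior by $2(1-p)/p\ge1$, and there is at least one such entry. Thus $\pi(\mathbf b')\le\frac p{2(1-p)}\pi(\mathbf m)$. Summing over $\mathbf b'$ and averaging gives (4). The last claim follows by using the optimal first stage in (2). ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

Put $\gamma=1-1/\alpha$. For nonnegative arguments, define
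$$D(x_1,\dots,x_k)=\sum_i x_i-\Big(\sum_i x_i^\alpha\Big)^{1/\alpha}.$$
This function is homogeneous of degree one and nondecreasing in each argument. Therefore
$$D(x,s,t)=D(x,s)+D\big((x^\alpha+s^\alpha)^{1/\alpha},t\big)\ge D(x,s)+D(x,t).\tag{9}$$

**Lemma 1.** *For $a,c>0$ and $s,t\ge0$,*
$$D(as,ct)+D(at,cs)\ge(a+c)\,h_\alpha\Big(\frac c{a+c}\Big)D(s,t).$$

Inequality (10) below is equivalent to the comparison of the erasure and binary symmetric channels in [11, Cor. 2 and Sec. 3.1]. We include a direct proof.

*Proof.* We may assume $s,t>0$. Let
$$f(x)=D(e^x,e^{-x})=2\cosh x-(2\cosh\alpha x)^{1/\alpha}.$$
Then $0\le f\le e^{-|x|}$, and differentiation gives
$$f-f''=(\alpha-1)2^{1/\alpha}(\cosh\alpha x)^{-\nu},\qquad\nu=2-1/\alpha .$$
Since $f$ is bounded, it is the convolution of the right side with $\frac12e^{-|x|}$.

Call a function a Gaussian mixture if it equals $\int e^{-vx^2}\,dm(v)$ for a positive measure $m$ on $(0,\infty)$. The function $e^{-|x|}$ is one. By the product formula for $\cosh$, so is
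$$(\cosh\alpha x)^{-\nu}=\prod_{j\ge1}(1+c_jx^2)^{-\nu}=\mathbb E\exp\Big(-x^2\sum_jc_j\Gamma_j\Big).$$
Here $c_j=4\alpha^2/(\pi^2(2j-1)^2)$, and the $\Gamma_j$ are independent gamma variables of shape $\nu$. A convolution of Gaussian mixtures is a Gaussian mixture. Hence $f(x)=f(0)\,\mathbb Ee^{-Vx^2}$ for some random variable $V>0$.

Two decreasing functions of $V$ are positively correlated, and $\cosh\ge1$. Therefore
$$f(u+x)+f(u-x)=2f(0)\,\mathbb E\big[e^{-Vu^2}e^{-Vx^2}\cosh(2Vux)\big]\ge\frac{2f(u)f(x)}{f(0)}.$$
Set $e^{2u}=a/c$ and $e^{2x}=s/t$, and multiply by $\sqrt{acst}$. This gives
$$D(as,ct)+D(at,cs)\ge\frac{2D(a,c)}{D(1,1)}\,D(s,t).\tag{10}$$
Finally, let $\theta=h_\alpha(c/(a+c))\in[0,1]$. Then $D(a,c)=(a+c)(1-2^{-\gamma\theta})$ and $D(1,1)=2(1-2^{-\gamma})$. By concavity, $1-2^{-\gamma\theta}\ge\theta(1-2^{-\gamma})$. ∎

We now place the modes in a common model. For each user, a distribution $\mu_n$ on $\{-1,0,1\}$ is drawn independently and disclosed to the receiver. The symbol $b_n$ is then drawn from $\mu_n$. We use three types of users.

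- *Type R:* $\mu_n(0)=1-p$ and $\mu_n(\pm1)=p/2$.
- *Type T:* with probability $1-\rho$, $\mu_n$ is a point mass. Otherwise $\mu_n(0)=1-p$ and $\mu_n(s_n)=p$, for an equiprobable sign $s_n$.
- *Type S:* with probability $q$, $\mu_n$ is uniform on $\{0,1\}$. Otherwise it is the point mass at $0$.

Let $P_c$ be the largest probability of detecting $\mathbf b$ correctly. If all users have type R, then $P_c=1-P_e(p,\sigma)$. If all have type S, let $\mathcal S$ be the set of users with uniform $\mu_n$. Then
$$2\mathbf y-\sum_{n\in\mathcal S}\boldsymbol\phi_n=\sum_{n\in\mathcal S}(2b_n-1)\boldsymbol\phi_n+2\sigma\mathbf z,$$
so that $P_c=1-P_{\rm sch}(q,2\sigma)$.

**Lemma 2.** *Let $q\in[0,1]$. Suppose that all users have type R and $q\le(2-p)h_\alpha(\frac p{2-p})$, or that all have type T and $q\le\rho\,h_\alpha(p)$. Then $1-P_{\rm sch}(q,2\sigma)\ge P_c^{1/\gamma}$.*

*Proof.* For any assignment of types, let $\pi$ be the posterior of $\mathbf b$, and define
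$$F=\mathbb E\|\pi\|_\alpha=\mathbb E\int\Big(\sum_{\mathbf b}\Big[\varphi(\mathbf y-\boldsymbol\Phi\mathbf b)\prod_n\mu_n(b_n)\Big]^\alpha\Big)^{1/\alpha}d\mathbf y .$$
We have $\|\pi\|_\infty\le\|\pi\|_\alpha\le\|\pi\|_\infty^\gamma$, and the optimal success probability for this assignment is $\mathbb E\|\pi\|_\infty$. By Jensen's inequality, $F$ lies between that probability and its $\gamma$th power. It therefore suffices to show that changing one user to type S cannot decrease $F$, whatever the types of the others.

Consider user $n$, write $\boldsymbol\phi=\boldsymbol\phi_n$, and condition on the $\mu_l$ with $l\ne n$. Put
$$g(\mathbf y)=\Big(\sum_{(b_l)_{l\ne n}}\Big[\varphi\Big(\mathbf y-\sum_{l\ne n}b_l\boldsymbol\phi_l\Big)\prod_{l\ne n}\mu_l(b_l)\Big]^\alpha\Big)^{1/\alpha}.$$
This function is nonnegative and integrable. The integral in $F$ equals $\int g-\Delta(\mu_n)$, where
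$$\Delta(\mu)=\int D\big(\mu(0)g(\mathbf y),\ \mu(1)g(\mathbf y-\boldsymbol\phi),\ \mu(-1)g(\mathbf y+\boldsymbol\phi)\big)\,d\mathbf y .$$
Point masses have $\Delta=0$. Let $\Lambda=\int D(g(\mathbf y),g(\mathbf y-\boldsymbol\phi))\,d\mathbf y$. For type S, $\mathbb E\Delta=q\Lambda/2$.

For the other types we use the identity
$$\int\big[D(ag(\mathbf y),cg(\mathbf y-\boldsymbol\phi))+D(ag(\mathbf y),cg(\mathbf y+\boldsymbol\phi))\big]d\mathbf y=\int\big[D(as,ct)+D(at,cs)\big]d\mathbf y,\tag{11}$$
where $s=g(\mathbf y)$ and $t=g(\mathbf y-\boldsymbol\phi)$. It follows by translating the second term by $\boldsymbol\phi$. This is the step that needs both signs. By Lemma 1, (11) is at least $(a+c)h_\alpha(\frac c{a+c})\Lambda$.

For type R, (9) shows that $\Delta$ is at least (11) with $a=1-p$ and $c=p/2$. Hence $\Delta\ge\frac12(2-p)h_\alpha(\frac p{2-p})\Lambda$. For type T, $\mathbb E\Delta$ is $\rho/2$ times (11) with $a=1-p$ and $c=p$. Hence $\mathbb E\Delta\ge\frac12\rho\,h_\alpha(p)\Lambda$. In both cases $\mathbb E\Delta\ge q\Lambda/2$, as required. ∎

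Theorem 2 is the type R case of Lemma 2.

For Corollary 1, let $0<t\le1/2$ and $\beta=\alpha-1$. The inequalities $-\ln x\ge1-x$ and $1-e^{-x}\ge x-x^2/2$ give
$$h_\alpha(t)\ge\frac1{\beta\ln2}\sum_{x\in\{t,1-t\}}x(1-x^\beta)\ge\Big(1-\frac\beta2\ln\frac1t\Big)h(t).$$
The choice $\beta=2\eta/\ln(1/t)$ therefore yields
$$h_\alpha(t)\ge(1-\eta)h(t),\qquad\frac1\gamma=1+\frac{\ln(1/t)}{2\eta}.\tag{12}$$
Take $t=p/(2-p)$. Then (7) follows from (5), the inequality $(1-x)^{1/\gamma}\ge1-x/\gamma$, and Theorem 1. ∎

## Appendix C: Proof of Theorem 3

We first show that the number of active users can be replaced by a small random fraction of the activity pattern. Write $|\mathbf x|$ for the number of ones in a binary vector $\mathbf x$.

**Lemma 3.** *Let $\mathbf x$ have independent Bernoulli$(p)$ entries, and let $\mathbf y=\sum_nx_n\boldsymbol\psi_n+\sigma\mathbf z$ for fixed vectors $\boldsymbol\psi_n$. Let $\epsilon$ be the smallest probability-of-error in detecting $\mathbf x$ from $\mathbf y$ and $|\mathbf x|$. Suppose that $|\mathbf x|$ is withheld, and that each entry of $\mathbf x$ is instead revealed independently with probability $\eta\in(0,1)$. Then $\mathbf x$ can be detected with probability-of-error at most $C_\eta(\epsilon+p)^{\eta/8}$, where $C_\eta$ depends only on $\eta$.*

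*Proof.* Let $\pi$ be the posterior given $\mathbf y$ alone. For each $k$, call the most probable vector with $k$ ones a *leader*, breaking ties in a fixed order. The true $\mathbf x$ fails to be a leader with probability $\epsilon$. Our detector outputs the most probable leader that agrees with the revealed entries. If $\mathbf x$ is a leader, an error requires another leader $\mathbf x'$ that agrees with them and has $\pi(\mathbf x')\ge\pi(\mathbf x)$. Fix an integer $d\ge1$ and a number $\kappa\in(0,1)$.

*Step 1: distant leaders.* A leader at Hamming distance $l$ from $\mathbf x$ agrees with the revealed entries with probability $(1-\eta)^l$. The leader with $|\mathbf x|+j$ ones has $l\ge|j|$. So the leaders at distance greater than $d$ contribute at most
$$\sum_{j\ne0}(1-\eta)^{\max(|j|,d)}\le2(d+1/\eta)(1-\eta)^d .$$

*Step 2: near leaders.* For $1\le j\le d$, call a vector $\mathbf x'$ a *$j$-rival* of $\mathbf x$ if it is within distance $d$ of $\mathbf x$, has $|\mathbf x|-j$ ones, and satisfies $\pi(\mathbf x')\ge\kappa\pi(\mathbf x)$. A rival need not be a leader. Let $E_j$ be the event that the true $\mathbf x$ has a $j$-rival.

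An error due to a near leader with $|\mathbf x|-j$ ones implies $E_j$. Consider next a near leader $\mathbf x'$ with $|\mathbf x|+j$ ones and $\pi(\mathbf x')\ge\pi(\mathbf x)$. For fixed $\mathbf y$ and $j$, the map $\mathbf x\mapsto\mathbf x'$ between leaders is injective. The leaders $\mathbf x$ with $\pi(\mathbf x)<\kappa\pi(\mathbf x')$ thus have total mass at most $\kappa$. Each remaining $\mathbf x$ is a $j$-rival of its $\mathbf x'$, so these have total mass at most $P(E_j\mid\mathbf y)$. Near leaders therefore contribute at most
$$\sum_{j=1}^d\big(\kappa+2P(E_j)\big).$$

*Step 3: two rivals are rare.* Let $E_j'$ be the event that $\mathbf x$ has two distinct $j$-rivals. At least one of them is then not a leader. For fixed $\mathbf y$, map each leader in $E'_j$ to such a rival. This map is injective, because distinct leaders have distinct numbers of ones. Hence
$$P(E_j')\le\epsilon+\epsilon/\kappa\le2\epsilon/\kappa .$$

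*Step 4: one rival suggests two.* Let $X$ be the support of $\mathbf x$. A $j$-rival is obtained by removing a set $U\subset X$ and adding a set $V$ disjoint from $X$, with $|U|-|V|=j$ and $|U|+|V|\le d$. In particular, $U$ is nonempty. Its posterior ratio is
$$\frac{\pi(\mathbf x')}{\pi(\mathbf x)}=\Big(\frac{1-p}p\Big)^j\,\frac{\varphi\big(\sigma\mathbf z+\sum_{n\in U}\boldsymbol\psi_n-\sum_{n\in V}\boldsymbol\psi_n\big)}{\varphi(\sigma\mathbf z)},$$
which depends only on $U$, $V$ and $\mathbf z$. For any set $Y$, call a pair $(U,V)$ of these sizes a *witness* for $Y$ if $U\subset Y$, $V\cap Y=\emptyset$, and the expression on the right is at least $\kappa$.

Write $X=X_1\cup X_2$, where $X_1$ and $X_2$ are independent and contain each index independently with probability $p_1=1-\sqrt{1-p}\in[p/2,p]$. Given $X$, each of its elements lies in $X_1$ independently with probability $p_1/p\ge1/2$. So $X_1$ has a witness with probability at least $2^{-d}P(E_j)$. Given $\mathbf z$, the sets $X_1$ and $X_2$ are independent and identically distributed. By Jensen's inequality, both have witnesses with probability at least $4^{-d}P(E_j)^2$.

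Choose the witness $(U_i,V_i)$ as a function of $(X_i,\mathbf z)$. The probability that it exists and that $U_i\cup V_i$ meets $X_{3-i}$ is at most $dp$. If both witnesses exist and neither such meeting occurs, then both are witnesses for $X$. They are distinct, because $U_1$ and $U_2$ are disjoint and nonempty. Thus $P(E'_j)\ge4^{-d}P(E_j)^2-2dp$, and Step 3 gives
$$P(E_j)\le2^d\sqrt{2\epsilon/\kappa+2dp}.$$

*Step 5: choice of parameters.* The probability-of-error is at most
$$\epsilon+2(d+1/\eta)(1-\eta)^d+d\kappa+d\,2^{d+1}\sqrt{2\epsilon/\kappa+2dp}.$$
We may assume $\delta=\epsilon+p<1$. Take $\kappa=\delta^{1/2}$ and $d=\lceil\frac18\log_2(1/\delta)\rceil$. Up to powers of $d$ and factors depending on $\eta$, the four terms are at most $\delta$, $\delta^{\eta/(8\ln2)}$, $\delta^{1/2}$ and $\delta^{1/8}$. All four exponents exceed $\eta/8$, and $d$ is logarithmic in $1/\delta$. The lemma follows. ∎

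We now prove Theorem 3. Put $\eta_0=\eta/3$. Draw a set $J$ that contains each user independently with probability $1-\eta_0$, and draw equiprobable signs $s_n$ for all users. Let $x_n$ be independent Bernoulli$(p)$ on $J$ and zero elsewhere, and let $b_n=s_nx_n$. Give the receiver $J$, $\mathbf s$ and $k=|\mathbf x|$.

The variables $k$ and $|J|-k$ are binomial, with means $(1-\eta_0)K$ and $(1-\eta_0)(N-K)$. By the Chernoff bound, $k\le K$ and $|J|-k\le N-K$ hold except with probability at most
$$2e^{-\eta_0^2K/2}\le2p^{\eta_0^2/2},$$
where we used $K\ge\ln(1/p)$.

When both inequalities hold, the receiver picks $K-k$ users uniformly outside $J$ and adds their signals $s_n\boldsymbol\phi_n$ to $\mathbf y$. Given $|J|$ and $k$, symmetry shows that the resulting active set is uniform among the sets of size $K$, with independent equiprobable signs. Applying the optimal identifier for known $K$ therefore recovers $\mathbf x$ with overall probability-of-error at most
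$$\epsilon_1=P^K_{\rm id}(\sigma)+2p^{\eta_0^2/2}.$$

For each $(J,\mathbf s)$, apply Lemma 3 with parameter $\eta_0$ to the vectors $\boldsymbol\psi_n=s_n\boldsymbol\phi_n$, $n\in J$. Average over $(J,\mathbf s)$ using Jensen's inequality. The resulting system does not disclose $k$, and all its users have type T with $\rho=(1-\eta_0)^2$. It satisfies
$$1-P_c\le C_{\eta_0}(\epsilon_1+p)^{\eta_0/8}.$$

Choose $\alpha$ by (12), with $t=p$ and with $\eta_0$ in place of $\eta$. Then $\rho\,h_\alpha(p)\ge(1-\eta_0)^3h(p)\ge q$, so Lemma 2 gives
$$P_{\rm sch}(q,2\sigma)\le\Big(1+\frac{\ln(1/p)}{2\eta_0}\Big)C_{\eta_0}(\epsilon_1+p)^{\eta_0/8}.$$
Since $\epsilon_1+p\le4(P^K_{\rm id}(\sigma)+p)^{\eta_0^2/2}$ and $\ln(1/p)\ge\ln2$, this proves (8) with $c=\eta_0^3/16$. ∎
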